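# Regularized Contextual Bandits with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed in the regularized contextual bandit problem of Fontaine, Berthet and Perchet, whose loss is a convex function of the frequencies of the arms. For $\beta$-Hölder losses in dimension $d$, horizon $T$ and $m$ bits of memory, the minimax regret is, up to logarithmic factors,

$$T^{-\frac{2\beta}{2\beta+d}}+(mT)^{-\frac{\beta}{\beta+d}}+m^{-\frac{2\beta}{d-2\beta}},$$

where the last term appears only if $2\beta<d$. The memory of their binning algorithm is therefore necessary for the fast rate. With less memory, however, coarser bins are far from optimal, because an agent can realize through its actions a policy that it could never store. For Lipschitz losses on an interval, $O(\log T)$ bits give regret $O(T^{-1/2})$, whereas a policy stored in that memory cannot guarantee better than $1/\log^2T$. The lower bound rests on a Cramér–Rao inequality for time averages produced by a finite-state agent.

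## 1 INTRODUCTION AND RELATED WORK

In a contextual bandit problem, an agent repeatedly observes a context, pulls an arm and sees the loss of that arm. When the mean losses are only known to be Hölder, the usual strategy is to run one bandit algorithm on each bin of a partition (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). Fontaine et al. (2019) add a convex penalty on the proportions of pulls. They prove a slow rate $T^{-\beta/(2\beta+d)}$ and, for strongly convex penalties with an interior optimum, a fast rate $T^{-2\beta/(2\beta+d)}$, both up to logarithms. A reduction to regression shows that the fast exponent is optimal.

What remains to be improved is the cost of the algorithm, which keeps statistics on about $T^{d/(2\beta+d)}$ bins. For regression the corresponding question is settled: an estimator stored on $m$ bits has squared error at least of order $m^{-2\beta/d}$. This is a metric entropy bound, and Zhu and Lafferty (2017) give its sharp form on Sobolev classes. One might expect the same answer here. But the loss of Fontaine et al. is evaluated on the accumulated frequencies of the arms, and these accumulate whether or not the agent remembers them. This distinguishes their model, and that of Berthet and Perchet (2017), from KL-regularized bandits in which each round is penalized separately (Ji et al., 2026).

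Bandits with finite memory go back to Robbins (1956), and Berg et al. (2023) survey inference under this constraint. Recent trade-offs concern Lipschitz bandits (Lyu and Huang, 2026) and streaming mean estimation (Wu et al., 2026). In those problems the loss is a sum over rounds, or the answer is read from the final state.

The closest rates arise in distributed regression, where Zhu and Lafferty (2018) find an intermediate regime with exponent $\beta/(\beta+1)$; see also Szabó and van Zanten (2020). Their lower bounds limit the information that reaches an arbitrary decoder. That approach is not available here, since the sequence of the agent's states can encode essentially the whole sample. A lower bound has to use the fact that the decoder is an average.

Our main contribution is a lower bound for all agents with $m$ bits, together with an algorithm that matches it up to a logarithmic factor in $m$. Both are uniform in the regularization weight. To our knowledge, no bound under a memory constraint was known for this problem beyond what follows from using fewer bins.

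Section 2 gives the model. Sections 3 and 4 present the algorithm and its rates, and Section 5 the lower bounds. The proofs are in the appendices.

## 2 PROBLEM SETTING AND DEFINITIONS

### 2.1 Problem Description

There are $K\ge2$ arms and a known horizon $T$. Contexts and loss vectors are i.i.d. across rounds. The context $X_t$ is uniform on $\mathcal X=[0,1]^d$, and arm $k$ has a loss in $[0,1]$ with conditional mean $\mu_k(X_t)$. The agent pulls an arm $\pi_t$ and observes its loss $Y_t$.

Let $\Delta^K$ be the simplex, $u$ its center, and $\Delta_\eta=\{p\in\Delta^K:\min_kp_k\ge\eta\}$ for a fixed $\eta>0$. Given a weight $\lambda\in(0,1]$ and a regularizer $\rho$, the loss of $p:\mathcal X\to\Delta^K$ is

$$L(p)=\int_{\mathcal X}\langle\mu(x),p(x)\rangle+\lambda\rho(p(x))\,dx .$$

Its pointwise minimizer is denoted by $p^\star$.

**Assumption 1.** For some $\beta\in(0,1]$ and $L_\beta>0$, $|\mu_k(x)-\mu_k(y)|\le L_\beta\|x-y\|^\beta$ for all $k,x,y$.

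**Assumption 2.** The function $\rho$ is continuous and strongly convex on $\Delta^K$, and $\mathcal C^3$ on its relative interior. All coordinates of its minimizer $p^\circ$ exceed $\eta$.

**Assumption 3.** For all $x$, $p^\star(x)\in\Delta_\eta$.

This is the fast-rate setting of Fontaine et al., with the interior condition stated pointwise and with more derivatives of $\rho$. The letters $c,C$ denote positive constants that depend only on $K,d,\beta,L_\beta,\rho,\eta$, and $T$ is assumed larger than such a constant. The agent knows these parameters and $\lambda$. Norms are Euclidean for vectors and $L^2$ for functions.

### 2.2 Agents with Bounded Memory

**Definition 1.** An agent with $m\ge1$ bits has a state $S_t\in\{0,1\}^m$, with $S_0$ fixed. At round $t$, the state $S_{t-1}$ determines a policy $q_t:\mathcal X\to\Delta^K$, and $\pi_t$ is drawn from $q_t(X_t)$. The next state is a function of $(S_{t-1},X_t,\pi_t,Y_t)$. Both rules may depend arbitrarily on $t$ and on an independent random seed, which is not charged to the memory.

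As in Fontaine et al., the agent is judged on its empirical frequencies. It announces in advance a regular grid of $Q$ cubic cells. We require $Q\le T/\log^2T$, so that all cells are visited with high probability. On each cell, $p_T$ is the vector of frequencies of the arms pulled there, or $u$ if the cell is empty.

**Definition 2.** The regret is $R(T)=\mathbb EL(p_T)-L(p^\star)$. The minimax regret $R^\star(T,m)$ is the infimum over agents with $m$ bits of the supremum of $R(T)$ over problems satisfying Assumptions 1 and 3.

The frequencies are computed from the record of the pulls, which the agent cannot consult. Section 5.3 treats the case where the evaluated policy must itself be held in memory. Our theorems also hold with $p_T$ replaced by the average policy $\bar q=\frac1T\sum_tq_t$, which involves no grid.

### 2.3 Examples of Regularizations

Assumption 2 covers the entropy, as well as the Kullback–Leibler divergence and the squared distance to a fixed interior point. For the entropy with fixed $\lambda$, Assumption 3 holds for every $\mu$ with $\eta=e^{-1/\lambda}/K$. We use $\rho$ only through the following lemma.

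**Lemma 1.**

1. For all $p$, $\;c\lambda\|p-p^\star\|^2\le L(p)-L(p^\star)\le C\lambda\|p-p^\star\|^2$.
2. There is a $\mathcal C^2$ map $g:\mathbb R^K\to\Delta^K$, depending only on $\rho$ and $\eta$ and with bounded first and second derivatives, such that $p^\star=g(\mu/\lambda)$.
3. There is $s_0>0$ such that, for $|s|\le s_0$, the minimizer of $p\mapsto sp_1+\rho(p)$ lies in $\Delta_\eta$. Its first coordinate is $p_1^\circ-\gamma(s)$, where $\gamma(0)=0$ and $c\le\gamma'\le C$.

## 3 ALGORITHM

### 3.1 Idea of the Algorithm

We split $\mathcal X$ into $B^d$ bins and give each a constant number of registers. On a bin, the agent expands $p^\star$ in the Walsh basis and handles one coefficient at a time. It first *reads* the coefficient, that is, estimates it. It then *writes* it, by tilting its policy along the basis function for a time proportional to the size of the estimate. After that it can forget the coefficient.

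The total writing time is governed by the $\ell^1$ norm of the coefficients. The threshold $\beta=d/2$ is thus the one in Bernstein's theorem on absolutely convergent Fourier series (see Fine, 1949, for Walsh series).

Fix a bin $b$. Its *cubes of level $j$* are its $r_j=2^{jd}$ dyadic subcubes, and $[h]_s$ denotes the mean of a function $h$ over a set $s$. After rescaling $b$ to the unit cube, the first $j$ binary digits of the coordinates define $jd$ signs. Let $\mathcal W_j$ be the set of products of these signs that involve at least one $j$-th digit, and let $\mathcal W_0=\{1\}$.

These functions take the values $\pm1$ and are orthonormal for the uniform probability on $b$. The union $\mathcal W_0\cup\dots\cup\mathcal W_j$ spans the functions that are constant on cubes of level $j$. Put

$$v=\mu/\lambda,\qquad \alpha_w=[wp^\star]_b\in\mathbb R^K,\qquad\delta_j=(2^jB)^{-\beta}/\lambda .$$

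Both $v$ and $p^\star$ oscillate by at most $C\delta_j$ on a cube of level $j-1$, and the elements of $\mathcal W_j$ have mean zero on such a cube. By Bessel's inequality there is a known constant $A$ with

$$\sum_{w\in\mathcal W_j}\|\alpha_w\|^2\le A^2\delta_j^2\qquad(j\ge1).\tag{1}$$

### 3.2 Reading a Coefficient

The coefficient $\alpha_w=[w\,g(v)]_b$ is nonlinear in $v$, and there is no room to store an estimate of $v$. We use the classical first-order correction around a pilot estimate (see Birgé and Massart, 1995), but hold the pilot on one cube at a time. Fine coefficients get coarse pilots and coarse coefficients get fine ones.

Let $J\ge0$ be the last level. For $w\in\mathcal W_j$ set

$$k=\min(j,J-j),\qquad i=J-j+\lfloor k/4\rfloor,\qquad n=\Big\lfloor\frac{\eta T\,2^{-kd/2}}{28\,r_ir_j}\Big\rfloor .\tag{2}$$

During a read, the policy on $b$ is $u$. The agent goes through the cubes $s$ of level $i$ and spends two consecutive periods of $n$ rounds on each. With $(e_k)$ the canonical basis and $|s|$ the volume of $s$, it computes

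$$\frac{K}{n\lambda|s|}\sum_t\mathbf 1\{X_t\in s\}\,h(X_t)\,Y_t\,e_{\pi_t}.\tag{3}$$

The first period uses $h=1$ and yields $\tilde v_s$. The second uses $h=w$ and yields $\hat v_s$. With $g'$ the Jacobian of $g$, the agent accumulates

$$\hat\alpha_w=\frac1{r_i}\sum_sU_s,\qquad U_s=[w]_s\,g(\tilde v_s)+g'(\tilde v_s)\big(\hat v_s-[w]_s\tilde v_s\big).$$

> **Algorithm 1.** Run the following on all bins in parallel. Durations count all rounds, wherever the context falls.
>
> 1. Read $\hat\alpha_1$ and keep its projection $\tilde\alpha$ on $\Delta_\eta$.
> 2. For $j=1,\dots,J$ and each $w\in\mathcal W_j$:
>    - Read $\hat\alpha_w$, and add $\|\hat\alpha_w\|^2$ to a running sum for level $j$.
>    - If this sum is at most $4A^2\delta_j^2$, play $x\mapsto u+(T/\tau_w)\hat\alpha_ww(x)$ for $\tau_w=\lceil KT\|\hat\alpha_w\|\rceil$ rounds.
> 3. Let $\tau$ be the number of rounds used so far. Play $(T\tilde\alpha-\tau u)/(T-\tau)$ until the end.
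>
> The announced grid consists of the cubes of level $J$.

Step 3 compensates for the earlier uniform pulls, as in the pre-sampling lemma of Fontaine et al.

### 3.3 Estimation and Approximation Errors

Two conditions guarantee enough time to read and to write. For a small enough constant $c_*\le1$, they are

$$B^dr_J^2\le T\lambda^2\delta_J^2,\tag{R}$$

$$\sum_{j=0}^J\sqrt{r_j}\,\delta_j\le c_* .\tag{W}$$

**Proposition 1.** Under (R) and (W), we have $\tau\le\eta T$, all policies take values in $\Delta^K$, and on each bin

$$\sum_{j=0}^J\sum_{w\in\mathcal W_j}\mathbb E\|\hat\alpha_w-\alpha_w\|^2\le C\delta_J^2 .$$

The approximation error, due to the levels beyond $J$, has the same order.

**Proposition 2.** Under (R) and (W), Algorithm 1 can be run with $CB^d\log T$ bits and has regret $R(T)\le C\lambda\delta_J^2$.

The memory is thus determined by the bins, and the accuracy by the finer cubes of level $J$.

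## 4 CONVERGENCE RATES

Let $\phi(y)=y^{-2\beta/(d-2\beta)}$ if $2\beta<d$, and $\phi(y)=\mathbf 1\{y\le1\}$ otherwise. Define

$$\Psi(T,m)=\min\Big\{1,\ \lambda^{-2}T^{-\frac{2\beta}{2\beta+d}}+\lambda^{-2}(mT)^{-\frac\beta{\beta+d}}+\phi\big(m\lambda^{d/\beta}\big)\Big\}.$$

Let $\ell_T=\log T$ if $2\beta\ne d$, and $\ell_T=\log^3T$ if $2\beta=d$. Tuning $B$ and $J$ in Proposition 2 gives the following bound.

**Theorem 1 (Upper bound).** For all $m\ge1$ and $\lambda\in(0,1]$,

$$R^\star(T,m)\le C\lambda\,\Psi\Big(T,\frac m{C\ell_T}\Big).$$

Table 1 displays the result for fixed $\lambda$. Its last column is the guarantee of Fontaine et al. when the number of bins is limited by the memory.

**Table 1: Regret for Fixed $\lambda$ and $m\ge C\ell_T$, up to Logarithms**

| Memory | Minimax regret | Plain binning |
|---|---|---|
| $m\ge T^{\frac d{2\beta+d}}$ | $T^{-\frac{2\beta}{2\beta+d}}$ | $T^{-\frac{2\beta}{2\beta+d}}$ |
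| $T^{\frac{d-2\beta}{d+4\beta}}\le m\le T^{\frac d{2\beta+d}}$ | $(mT)^{-\frac\beta{\beta+d}}$ | $m^{-\frac{2\beta}d}$ |
| $m\le T^{\frac{d-2\beta}{d+4\beta}}$ (only if $2\beta<d$) | $m^{-\frac{2\beta}{d-2\beta}}$ | $m^{-\frac{2\beta}d}$ |

For Lipschitz losses, polylogarithmic memory gives regret $T^{-1/2}$ in dimension one and $T^{-1/3}$ in dimension two. In dimension three and for long horizons, the regret is about $m^{-2}$ instead of $m^{-2/3}$.

## 5 LOWER BOUNDS

### 5.1 The Three Regimes Are Optimal

**Theorem 2 (Lower bound).** For all $m\ge1$ and $\lambda\in(0,1]$,

$$R^\star(T,m)\ge c\lambda\,\Psi(T,Cm).$$

For fixed $\lambda$, regret $O(T^{-2\beta/(2\beta+d)})$ therefore requires $\Omega(T^{d/(2\beta+d)})$ bits. The algorithm of Fontaine et al. is optimal in memory up to logarithms.

When $2\beta\ge d$, the two theorems also exhibit a threshold. With fewer than $c\lambda^{-d/\beta}$ bits, the regret is of order $\lambda$ at every horizon, as for an agent that ignores the data. With $C\lambda^{-d/\beta}\ell_T$ bits, it decays polynomially in $T$.

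The gain over binning comes from the regularization. Taking $\lambda=T^{-\beta/(2\beta+d)}$ or $\lambda=(Cm)^{-\beta/d}$ shows that no bound uniform in $\lambda$ can improve on $T^{-\beta/(2\beta+d)}+m^{-\beta/d}$. Up to logarithms, this is the slow rate of Fontaine et al. with at most $m$ bins.

### 5.2 A Cramér–Rao Inequality for Time Averages

Split $\mathcal X$ into $N$ equal cubes, where $N$ is a $d$-th power. Let $\psi(x)=2\,\mathrm{dist}_\infty(x,\partial\mathcal X)$, and let $\psi_j$ be its rescaled copy on the $j$-th cube, extended by zero. Put

$$c_0=\min(1/4,L_\beta/2,s_0),\qquad\varepsilon=c_0\min(N^{-\beta/d},\lambda).$$

For $\theta\in[-\varepsilon,\varepsilon]^N$, consider Bernoulli losses with means

$$\mu_1=\frac12+\sum_{j=1}^N\theta_j\psi_j,\qquad\mu_k=\frac12\quad(k\ge2).\tag{4}$$

Fix an agent and its seed, and let $\mathcal F_t$ be the history up to round $t$. We call $F=\frac1T\sum_th_t$ a *bounded average* if each $h_t\in\mathbb R^N$ is a function of $(S_{t-1},X_t,\pi_t)$ and

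$$\|h_t\|\le N,\qquad\big\|\mathbb E[h_t\mid\mathcal F_{t-1}]\big\|\le\sqrt N .$$

This conditional mean is a function $\bar h_t(S_{t-1})$ that does not depend on $\theta$. Write

$$D(\theta)=\sum_{j=1}^N\frac{\partial}{\partial\theta_j}\mathbb E_\theta F_j,\qquad\mathrm{Var}_\theta F=\mathbb E_\theta\|F-\mathbb E_\theta F\|^2 .$$

**Proposition 3.** Every bounded average satisfies $D(\theta)\le4\sqrt{T\,\mathrm{Var}_\theta F}$. If $m\le N$, it also satisfies

$$D(\theta)\le C\sqrt{\frac mN\,T\,\mathrm{Var}_\theta F}+CN\Big(\frac mN\Big)^{1/4}.$$

The first inequality is the usual Cramér–Rao bound. The second says that a time average that tracks $\theta$ can exploit only a fraction $m/N$ of the sample. It yields the middle term of $\Psi$.

Its proof cuts time into blocks, as in time–space lower bounds (Borodin and Cook, 1982; Shamir, 2014). A block influences later rounds only through one state, which we control by sub-Gaussianity of the score, following Barnes et al. (2020). The additional step is to charge the size of this influence to the Doob martingale of $F$, and hence to its variance.

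### 5.3 Policies Held in Memory

For comparison, we record the standard entropy bound in our setting.

**Proposition 4.** For every $m$ there is a prior on admissible problems under which every policy $q$ determined by the seed and by $m$ data-dependent bits satisfies

$$\mathbb E\big[L(q)-L(p^\star)\big]\ge c\min\big\{\lambda,\ m^{-2\beta/d}/\lambda\big\}.$$

This applies to a policy returned from the final state. It also applies to each $q_t$, and hence to $\frac1T\sum_tL(q_t)$. For these two criteria the last column of Table 1 is optimal. Under a memory constraint, the regret of Fontaine et al. therefore separates from both the regression risk and the round-by-round regret.

## 6 CONCLUSION

We have determined the trade-off between memory and regret for regularized contextual bandits, up to a factor $\ell_T$ in the memory. Binning is optimal at the fast rate and polynomially suboptimal with polynomially less memory. We leave open the logarithmic factor, optima near the boundary of the simplex, and context-dependent weights.

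## A PROOFS OF UPPER BOUNDS

**Proof of Lemma 1.** Derivatives of $\rho$ are taken along the simplex, and $\Pi$ is the orthogonal projection on vectors with zero sum.

Since $p^\star(x)$ is interior, the integrand of $L(p)-L(p^\star)$ equals

$$\lambda\big(\rho(p)-\rho(p^\star)-\langle\nabla\rho(p^\star),p-p^\star\rangle\big).$$

Strong convexity gives the lower bound in part 1. Where $\|p-p^\star\|\le\eta/2$, the upper bound follows from Taylor's formula on $\Delta_{\eta/2}$. Elsewhere it holds because the bracket is bounded.

Let $g_0(v)$ be the minimizer of $\langle v,p\rangle+\rho(p)$, which is continuous in $v$. Where it is interior, it solves $\nabla\rho(g_0(v))=-\Pi v$. By the inverse function theorem it is $\mathcal C^2$ there, with $g_0'=-(\nabla^2\rho(g_0))^{-1}\Pi$. Its first two derivatives are continuous functions of $g_0(v)$, so they are bounded on $\{g_0\in\Delta_{\eta/2}\}$.

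Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $\Delta_\eta$ and supported in $\Delta_{\eta/2}$. Then $g=u+\chi(g_0)(g_0-u)$ proves part 2. Part 3 follows from $g_0(0)=p^\circ$, continuity, and

$$\gamma'(s)=\big\langle\Pi e_1,\ \nabla^2\rho(g_0(se_1))^{-1}\Pi e_1\big\rangle.\qquad\square$$

In the rest of this appendix, $M=B^d$, $r=r_J$ and $\delta=\delta_J$.

**Proof of Proposition 1.** The parameters (2) satisfy $i\le J$, $\;2i+j\le2J-k/2$ and $i+2j\le2J-3k/4$. Hence

$$r_i^2r_j\le r^22^{-kd/2},\qquad r_ir_j^2\le r^22^{-3kd/4}.\tag{5}$$

By (W), $\delta\le\delta_0\le c_*$, and then (R) gives $r^2\le c_*^2T$. For small $c_*$, (5) shows that the quantity rounded in (2) is at least $1$. Rounding therefore loses at most a factor $2$.

*Duration and feasibility.* Each value of $k$ occurs at most twice. So reading takes at most

$$\sum_j2nr_ir_j\le\frac{\eta T}{7}\sum_{k\ge0}2^{-k/2}\le\frac{\eta T}2$$

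rounds. By the test in Step 2 and Cauchy–Schwarz, writing takes at most

$$r+KT\sum_{j\ge1}2A\sqrt{r_j}\,\delta_j\le(c_*^2+2AKc_*)T\le\frac{\eta T}2$$

rounds. Thus $\tau\le\eta T$, and the policy of Step 3 lies in the simplex.

The coordinates of $g$ sum to $1$, so those of $\hat\alpha_w$ sum to $[w]_b$, which is $0$ for $w\ne1$. Also $\|(T/\tau_w)\hat\alpha_w\|\le1/K$. The writing policies therefore lie in the simplex.

*Variance.* Each read starts at a stopping time and uses the policy $u$ on $b$. Its periods therefore yield independent estimates (3), with means $[v]_s$ and $[wv]_s$. Their mean squared errors are at most $\sigma^2=K^2Mr_i/(n\lambda^2)$. By (5) and (R),

$$\sigma^2\le C\delta^2,\qquad r_j\sigma^2/r_i\le C\delta^22^{-kd/4}.\tag{6}$$

Let $U_s^0$ be the value of $U_s$ when both estimates equal their means. Then

$$\begin{aligned}U_s-U_s^0={}&[w]_s\big(g(\tilde v_s)-g([v]_s)\big)+g'(\tilde v_s)\big(\hat v_s-[wv]_s-[w]_s(\tilde v_s-[v]_s)\big)\\&+\big(g'(\tilde v_s)-g'([v]_s)\big)\,\big[w(v-[v]_s)\big]_s .\end{aligned}$$

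The last average has norm at most $C\delta_0\le C$, so $\mathrm{Var}\,U_s\le C\sigma^2$. The $U_s$ are independent, and (6) gives

$$\sum_{w\in\mathcal W_j}\mathrm{Var}\,\hat\alpha_w\le C\delta^22^{-kd/4}.\tag{7}$$

*Bias.* For $x$ in a cube $s$ of level $i$, define

$$\mathcal R(x)=\mathbb E\big[g(v(x))-g(\tilde v_s)-g'(\tilde v_s)(v(x)-\tilde v_s)\big].$$

The law of $\tilde v_s$ is the same for all $w\in\mathcal W_j$, so $\mathcal R$ does not depend on $w$. Since $\hat v_s$ is independent of $\tilde v_s$, we have $\alpha_w-\mathbb E\hat\alpha_w=[w\mathcal R]_b$. Moreover $\mathbb E\|v(x)-\tilde v_s\|^2\le C\delta_i^2$, by (6) and $i\le J$.

If $i\ge j$, Taylor's formula gives $\|\mathcal R(x)\|\le C\delta_i^2\le C\delta_i\delta_j$.

If $i<j$, take $x,x'$ in one cube of level $j-1$. They lie in the same $s$, and

$$\mathcal R(x)-\mathcal R(x')=\mathbb E\int_0^1\Big(g'\big(yv(x)+(1-y)v(x')\big)-g'(\tilde v_s)\Big)\big(v(x)-v(x')\big)\,dy$$

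has norm at most $C\delta_i\delta_j$. Subtracting from $\mathcal R$ its means on the cubes of level $j-1$ does not change $[w\mathcal R]_b$.

In both cases Bessel's inequality yields

$$\sum_{w\in\mathcal W_j}\|\mathbb E\hat\alpha_w-\alpha_w\|^2\le C\delta_i^2\delta_j^2=C\delta_0^2\,\delta^2\,2^{-2\beta\lfloor k/4\rfloor}.\tag{8}$$

Summing (7) and (8) over $j$ proves the proposition. $\square$

**Proof of Proposition 2.** *Memory.* A bin stores the indices $j,w,s$, a constant number of times, the vectors $\tilde v_s,\hat v_s,\hat\alpha_w,\tilde\alpha$, and one running sum. By (R), $Mr\le T$ and $\lambda^{-2}\le T$. Hence all these numbers, and the Lipschitz constant of $U_s$ on their range, are polynomially bounded in $T$.

Registers of $C\log T$ bits therefore give each $\hat\alpha_w$, and $\tilde\alpha$, within $1/T$. We round so that the zero sums are preserved and $\tilde\alpha$ stays in $\Delta_\eta$, and we use the rounded values for the test and for writing. This adds at most $Cr/T^2\le C\delta^2$ to the squared error and leaves the duration bound unchanged.

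*The average policy.* By construction, on the bin $b$,

$$\bar q=\tilde\alpha+\sum_{w\text{ written}}\hat\alpha_ww .$$

Let $\mathcal E_j=\sum_{w\in\mathcal W_j}\|\hat\alpha_w-\alpha_w\|^2$. Suppose that some coefficient of level $j\ge1$ is not written. Then $\sum_{\mathcal W_j}\|\hat\alpha_w\|^2>4A^2\delta_j^2$, and (1) gives

$$\mathcal E_j\ge A^2\delta_j^2\ge\sum_{w\in\mathcal W_j}\|\alpha_w\|^2 .$$

So in all cases level $j$ contributes at most $2\mathcal E_j$ to $[\|\bar q-p^\star\|^2]_b$. At level $0$, projection does not increase the error, because $\alpha_1\in\Delta_\eta$. The levels beyond $J$ contribute at most $C\delta^2$. Averaging over bins and using Proposition 1, we get $\mathbb E\|\bar q-p^\star\|^2\le C\delta^2$.

*The frequencies.* The grid has $Q=Mr$ cells and $\lambda\delta=Q^{-\beta/d}$. Condition (R) gives $Q/T\le\delta^2$ and $Q^{1+2\beta/d}\le T$. In particular the grid is admissible.

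Fix a cell, and let $W$ be its number of visits divided by $T/Q$. Every $q_t$ is constant on the cell, so

$$Wp_T-\bar q=\frac QT\sum_t\Big(\mathbf 1\{X_t\in\text{cell}\}\,e_{\pi_t}-\frac{q_t}Q\Big)$$

is a martingale sum with second moment at most $Q/T$. Also $\mathbb E(W-1)^2\le Q/T$. Hence $\mathbb E\|p_T-\bar q\|^2\le4Q/T\le4\delta^2$, and Lemma 1 concludes. $\square$

**Proof of Theorem 1.** Let $m'=m/(C_1\ell_T)$, $y=m'\lambda^{d/\beta}$ and $\Psi=\Psi(T,m')$. Every agent has regret at most $C\lambda$, so we may assume $\Psi<c_*^2/4$. This forces $y>1$.

Let $Q$ be the largest power of $2^d$ for which $\delta^2:=Q^{-2\beta/d}\lambda^{-2}\ge\Psi$. Then $\delta^2\le4\Psi<c_*^2$.

Let $M_1$ be the largest power of $2^d$ such that $M_1$ bins fit in $m$ bits. We have $M_1\ge C_2m'\ell_T/\log T$, where $C_2\ge1$ can be made as large as needed by increasing $C_1$. Choose $B$ and $J$ so that $M=\min(M_1,Q)$ and $r=Q/M$. Then $\delta_J=\delta$.

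Condition (R) reads $Q^{2+2\beta/d}\le MT$. It holds because the first two terms of $\Psi$ give $Q^{1+2\beta/d}\le T$ and $Q^{2+2\beta/d}\le m'T$.

If $M=Q$, the sum in (W) is $\delta\le c_*$. Otherwise $M\lambda^{d/\beta}\ge C_2\,y\,\ell_T/\log T$. Since $\delta_0=(M\lambda^{d/\beta})^{-\beta/d}$, we can bound the sum in each case.

- If $2\beta<d$, it is at most $C\sqrt r\,\delta$. From $\delta^2\ge\phi(y)$ we get $r\delta^2=\delta^{2-d/\beta}/(M\lambda^{d/\beta})\le1/C_2$.
- If $2\beta>d$, it is at most $C\delta_0\le CC_2^{-\beta/d}$.
- If $2\beta=d$, it equals $(J+1)\delta_0\le C\log T\,(C_2\log^2T)^{-1/2}$.

So (W) holds for large $C_2$, and Proposition 2 gives $R(T)\le C\lambda\Psi$. $\square$

## B PROOFS OF LOWER BOUNDS

We use two standard maximal inequalities. If $2^m$ random variables satisfy $\mathbb Ee^{s\zeta_i}\le e^{s^2\sigma^2/2}$ for all real $s$, then

$$\mathbb E\max_i\zeta_i\le\sigma\sqrt{2m},\qquad\mathbb E\max_i\zeta_i^2\le C\sigma^2m .\tag{9}$$

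The problems (4) are admissible. Indeed,

$$|\mu_1(x)-\mu_1(x')|\le2\varepsilon\min\big(1,N^{1/d}\|x-x'\|\big)\le L_\beta\|x-x'\|^\beta,$$

and Assumption 3 follows from $\varepsilon/\lambda\le s_0$.

Until the end of the proof of Proposition 3, $\theta$ is fixed. The gradient of the log-likelihood is $Z=\sum_tz_t$, where

$$z_t=\xi_t\,\big(\psi_j(X_t)\big)_{j\le N},\qquad\xi_t=\mathbf 1\{\pi_t=1\}\,\frac{Y_t-\mu_1(X_t)}{\mu_1(X_t)(1-\mu_1(X_t))}.$$

We have $|\xi_t|\le4$, and $\xi_t$ is centered given $(\mathcal F_{t-1},X_t,\pi_t)$. For an interval $I$ of rounds, write $Z_I=\sum_{t\in I}z_t$. For a random vector $H$, write $\|H\|_{\mathbb P}=(\mathbb E\|H\|^2)^{1/2}$.

**Lemma 2.** Let $m\le N$ and $a=\lceil\sqrt{N/m}\,\rceil$. Let $I$ be an interval of at most $aN$ rounds starting at $t_0+1$. If $H$ takes its values in an $\mathcal F_{t_0}$-measurable list of at most $2^m$ vectors, then

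$$\mathbb E\langle H,Z_I\rangle\le C\sqrt{ma}\,\|H\|_{\mathbb P}.$$

*Proof.* Let $j(t)$ be the index of the cube containing $X_t$. Call $t\in I$ *early* if it is among the first $2a$ visits to that cube during $I$. This is determined by the contexts up to time $t$. Write $Z_I=Z'+Z''$, where $Z'$ collects the early rounds. Both parts are martingale sums.

Let $\nu$ be binomial with parameters $aN$ and $1/N$. We have $(\nu-2a)_+\le(\nu-a)^4/a^3$ and $\mathbb E(\nu-a)^4\le4a^2$. Therefore

$$\mathbb E\|Z''\|^2\le16N\,\mathbb E(\nu-2a)_+\le64N/a\le64ma .$$

Let $\omega$ be an $\mathcal F_{t_0}$-measurable unit vector. By Hoeffding's lemma, applied given $(\mathcal F_{t-1},X_t,\pi_t)$, the running product over early rounds of

$$\exp\big(s\langle\omega,z_t\rangle-8s^2\omega_{j(t)}^2\big)$$

is a supermartingale. The sum of $\omega_{j(t)}^2$ over early rounds is at most $2a$. Hence $\mathbb E[e^{s\langle\omega,Z'\rangle}\mid\mathcal F_{t_0}]\le e^{16as^2}$.

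By (9), the maximum of $\langle\omega,Z'\rangle^2$ over the directions of the vectors in the list has expectation at most $Cma$. Finally,

$$\langle H,Z_I\rangle\le\|H\|\Big(\max_\omega|\langle\omega,Z'\rangle|+\|Z''\|\Big),$$

and Cauchy–Schwarz concludes. $\square$

**Proof of Proposition 3.** The likelihood ratio with respect to $\theta=0$ is a polynomial in $\theta$ with bounded coefficients. We may therefore differentiate under the expectation, which gives $D(\theta)=\mathbb E\langle F,Z\rangle$. The first claim follows from $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le16T$.

For the second claim, let $n=aN$. Cut the rounds into blocks $I_i=(t_{i-1},t_i]$, $1\le i\le k$, all of length $n$ except possibly the last, which may be shorter. Decompose $F=F^{<i}+F^i+F^{>i}$ according to whether a round falls before, in or after $I_i$. We bound the correlation of each part with $Z_{I_i}$.

*Earlier rounds.* We have $\mathbb E\langle F^{<i},Z_{I_i}\rangle=0$.

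*Rounds of the same block.* For $t\in I_i$, the vector $h_t$ is uncorrelated with $z_{t'}$ for all $t'\ge t$. By Lemma 2,

$$\mathbb E\langle h_t,Z_{I_i}\rangle=\mathbb E\big\langle\bar h_t(S_{t-1}),Z_{(t_{i-1},t-1]}\big\rangle\le C\sqrt{maN}.$$

Averaging over all rounds gives $\sum_i\mathbb E\langle F^i,Z_{I_i}\rangle\le C\sqrt{maN}$.

*Later rounds.* Only $i<k$ contributes. Put

$$H_i=\mathbb E[F^{>i}\mid\mathcal F_{t_i}]-\mathbb E[F^{>i}\mid\mathcal F_{t_{i-1}}].$$

Since $\theta$ and the seed are fixed, the first conditional expectation is a function of $S_{t_i}$ alone. Lemma 2 applies and gives

$$\mathbb E\langle F^{>i},Z_{I_i}\rangle=\mathbb E\langle H_i,Z_{I_i}\rangle\le C\sqrt{ma}\,\|H_i\|_{\mathbb P}.$$

Now consider the Doob increments $G_i=\mathbb E[F\mid\mathcal F_{t_i}]-\mathbb E[F\mid\mathcal F_{t_{i-1}}]$. They satisfy

$$G_i=H_i+F^i-\mathbb E[F^i\mid\mathcal F_{t_{i-1}}],\qquad\sum_i\|G_i\|_{\mathbb P}^2=\mathrm{Var}_\theta F .$$

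Splitting each $h_t$ into its conditional mean and a martingale difference, and using $n\ge N$, we get

$$\|F^i\|_{\mathbb P}\le\frac{n\sqrt N+N\sqrt n}{T}\le\frac{2n\sqrt N}T .$$

Since $k-1\le T/n$, it follows that

$$\sum_{i<k}\|H_i\|_{\mathbb P}\le\sum_{i<k}\big(\|G_i\|_{\mathbb P}+\|F^i\|_{\mathbb P}\big)\le\sqrt{\frac Tn\mathrm{Var}_\theta F}+2\sqrt N .$$

Altogether, $D(\theta)\le C\sqrt{mT\,\mathrm{Var}_\theta F/N}+C\sqrt{maN}$. The claim follows from $a\le2\sqrt{N/m}$. $\square$

From now on the $\theta_j$ are independent with density $\frac{15}{16\varepsilon}(1-s^2/\varepsilon^2)_+^2$, and $\mathbb E$ includes this prior. The density has variance $\varepsilon^2/7$ and Fisher information $10/\varepsilon^2$. Put $\delta=\varepsilon/\lambda$ and

$$f(\theta_j)=N\int\psi_j\,(p_1^\circ-p_1^\star)=\int_{\mathcal X}\psi\,\gamma(\theta_j\psi/\lambda).$$

By Lemma 1, $f(0)=0$ and $c/\lambda\le f'\le C/\lambda$. For a random vector $F$, let

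$$V=\frac1N\sum_j\mathbb E\big(F_j-f(\theta_j)\big)^2 .$$

**Lemma 3.** There is a constant $c_1\in(0,1]$ such that every bounded average has $V\ge c\delta^2$ in each of the following cases:

- (a) $T\varepsilon^2\le N$;
- (b) $m\le c_1N$ and $mT\varepsilon^2\le N^2$;
- (c) $m\le c_1N\delta^2$.

*Proof.* Integrate $\partial_j(\mathbb E_\theta F_j-f(\theta_j))$ by parts against the prior, as in the van Trees inequality (Gill and Levit, 1995). Summing over $j$ and applying Cauchy–Schwarz gives

$$\mathbb ED(\theta)\ge cN/\lambda-N\sqrt{10V}/\varepsilon .$$

So either $V\ge c\delta^2$ already, or $\mathbb ED(\theta)\ge cN/\lambda$ with a smaller constant. Assume the latter, and note that $\mathbb E\,\mathrm{Var}_\theta F\le NV$.

In case (a), Proposition 3 gives $cN/\lambda\le4\sqrt{TNV}$. Hence $V\ge cN/(T\lambda^2)\ge c\delta^2$.

In case (b), it gives $cN/\lambda\le C\sqrt{mTV}+Cc_1^{1/4}N$. Since $\lambda\le1$, the last term is absorbed when $c_1$ is small. Hence $V\ge cN^2/(mT\lambda^2)\ge c\delta^2$.

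For case (c), recall that the $2^m$ possible values of $\bar h_t$ do not depend on $\theta$ and have norm at most $\sqrt N$. By Hoeffding's lemma and (9),

$$\mathbb E\langle F,\theta\rangle=\frac1T\sum_t\mathbb E\langle\bar h_t(S_{t-1}),\theta\rangle\le\varepsilon\sqrt{2mN}.$$

On the other hand, $\sum_j\mathbb E\,\theta_jf(\theta_j)\ge cN\varepsilon\delta$. By Cauchy–Schwarz, any random vector $F$ satisfies

$$N\varepsilon\sqrt V\ge cN\varepsilon\delta-\mathbb E\langle F,\theta\rangle .\tag{10}$$

Thus $\sqrt V\ge c\delta-\sqrt{2m/N}$, which suffices for small $c_1$. $\square$

**Proof of Theorem 2.** It is enough to bound the regret averaged over the prior, for each value of the seed.

*Reduction to a bounded average.* Let $\bar\psi_j$ be the average of $\psi_j$ on each cell of the announced grid, and set

$$h_t=N\big(p_1^\circ-\mathbf 1\{\pi_t=1\}\big)\big(\bar\psi_j(X_t)\big)_{j\le N}.$$

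Since $\sum_j\bar\psi_j\le1$ and $\int\bar\psi_j\le1/N$, this defines a bounded average $F$.

Let $W(x)$ be the number of visits to the cell of $x$, divided by $T/Q$. Then $F_j=N\int\psi_jW(p_1^\circ-p_{T,1})$. Cauchy–Schwarz on each of the $N$ cubes gives

$$V\le\mathbb E\big\|W(p_1^\star-p_{T,1})+(W-1)(p_1^\circ-p_1^\star)\big\|^2 .$$

At every $x$ we have $W\le T$, $\;\mathbb E(W-1)^2\le1/\log^2T$ and $|p_1^\circ-p_1^\star|\le C\delta$. Chernoff's bound gives $\mathbb P(W>2)\le e^{-(\log^2T)/3}$. Therefore

$$V\le8\,\mathbb E\|p_T-p^\star\|^2+C\delta^2/\log^2T+T^{-2}.\tag{11}$$

For the criterion $\bar q$, take instead $h_{t,j}=N\int\psi_j(p_1^\circ-q_{t,1})$. This is again a bounded average, and $V\le\mathbb E\|\bar q-p^\star\|^2$.

*Choice of $N$.* For $x\ge1$, let $N(x)\in[x,2^dx]$ be the least $d$-th power not smaller than $x$. Recall that

$$\delta^2=c_0^2\min\big(1,\lambda^{-2}N^{-2\beta/d}\big).$$

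Set $C_3=4/(c_0^2c_1)$. We treat the three terms of $\Psi(T,C_3m)$ in turn.

1. The choice $N=N(T^{d/(2\beta+d)})$ satisfies (a). It gives $\delta^2\ge c\min(1,\lambda^{-2}T^{-2\beta/(2\beta+d)})$.

2. The second term exceeds the first only if $m\le T^{d/(2\beta+d)}$, which is equivalent to $m\le(mT)^{d/(2\beta+2d)}$. In that case $N=N(c_1^{-1}(mT)^{d/(2\beta+2d)})$ satisfies (b). It gives $\delta^2\ge c\min(1,\lambda^{-2}(mT)^{-\beta/(\beta+d)})$.

3. Let $y=C_3m\lambda^{d/\beta}$. Put $s=1$ if $y\le1$, and $s=y^{d/(d-2\beta)}$ if $y>1$ and $2\beta<d$. In the remaining case $\phi(y)=0$. The choice $N=N(s\lambda^{-d/\beta})$ gives
$$\delta^2\ge\tfrac14c_0^2\,s^{-2\beta/d}=\tfrac14c_0^2\min(1,\phi(y)).$$
It satisfies (c), because $c_1N\delta^2\ge s^{1-2\beta/d}\lambda^{-d/\beta}/C_3\ge m$.

Keep the choice with the largest $\delta$. Then $\delta^2\ge c\Psi(T,C_3m)\ge c/T$, and Lemma 3 gives $V\ge c\delta^2$. For $T$ larger than a constant, the last two terms of (11) sum to at most $V/2$. Hence $\mathbb E\|p_T-p^\star\|^2\ge c\Psi(T,C_3m)$, and Lemma 1 completes the proof. $\square$

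**Proof of Proposition 4.** Use the same prior and fix the seed. Let $F_j$ be $N\int\psi_j(p_1^\circ-q_1)$, clipped to an interval $[-C\delta,C\delta]$ that contains the range of $f$. Here $q_1$ is the first coordinate of $q$. Then $V\le\mathbb E\|q-p^\star\|^2$.

The vector $F$ takes at most $2^m$ values, each of norm at most $C\delta\sqrt N$. By (9) and (10),

$$\sqrt V\ge c\delta-C\delta\sqrt{2m/N}.$$

Taking $N=N(C'm)$ for a large constant $C'$ gives $V\ge c\min(1,\lambda^{-2}m^{-2\beta/d})$. Lemma 1 concludes. $\square$
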